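# A Short Proof of the Three-Way Probability Formula for b-Bit Minwise Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the **resemblance** of three sets from $b$-bit minwise hashes rests on one quantity: the probability that the three hashed values agree in their lowest $b$ bits. Li, König and Gui gave a formula for this probability, assuming that the universe size $D$ is large. This note proves the formula by scanning the permutation from left to right. At most two waiting times matter, each contributes one factor, and the terms of the formula can be read off from the possible outcomes of the scan. The proof is self-contained and makes "large $D$" precise: for a uniformly random permutation, any three nonempty sets and any $b\ge1$, the error is at most $5/D$. The order $1/D$ cannot be improved. The same argument gives the sparse-data formula and a formula for any number of sets.

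## 1 Introduction

Many tasks require the overlap of several large sets, such as counting the documents that contain three given words, predicting the size of a database join, or finding groups of near-duplicate records. Hashing lets one estimate these overlaps from short summaries. An estimator built from $b$-bit summaries must allow for hashed values that agree by accident, so it needs a formula for the probability of agreement.

### 1.1 Minwise Hashing

Minwise hashing [1] permutes the universe at random and records the smallest value taken on each set. The first element of a union is uniformly distributed on that union. Hence the minima of several sets coincide with probability equal to their resemblance, the size of the intersection divided by the size of the union. Our proof applies this observation of Broder repeatedly.

### 1.2 Prior Work on the b-Bit Probability Formulas

**Two sets** Li and König [2] proposed keeping only the lowest $b$ bits of each minimum. To find the probability of agreement, they express the joint law of two minima through products of binomial coefficients. They then replace each probability by a geometric expression for large $D$, and sum the resulting double series over residue classes. The error of this replacement is not bounded there. Later work gives the joint law of the two residues [4] and compares the formula numerically with exact probabilities [5]. Li and Zhao [6] explain the sparse limit informally: distinct minima agree in $b$ bits with probability about $2^{-b}$.

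**Three sets** The formula proved here is Theorem 1 of Li, König and Gui [3]. Their proceedings paper does not print the derivation, which it describes as much more complex than the two-way one. We have not seen that derivation or any other proof, so our point of comparison is the method of [2]. The argument below needs neither the joint distribution of the minima nor a multiple series.

**Geometric waiting times** Geometric factors already appear in the formulas of [2, 4], and Shrivastava's weighted hash [7] is itself a waiting time for independent draws. The difference equation in our Lemma 1 is the Stein equation of the geometric distribution [8, 9]. We solve it explicitly for a residue class and use no result from those papers.

### 1.3 Notation

Let $S_1,S_2,S_3$ be nonempty subsets of $\Omega=\{0,1,\dots,D-1\}$, and let $\pi$ be a uniformly random permutation of $\Omega$. We follow [3], with a few added abbreviations.

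- $r_i=|S_i|/D$, $\ s_{ij}=|S_i\cap S_j|/D$, $\ s=|S_1\cap S_2\cap S_3|/D$.
- $u_{ij}=r_i+r_j-s_{ij}=|S_i\cup S_j|/D$, $\ u=|S_1\cup S_2\cup S_3|/D$.
- $R_{ij}=s_{ij}/u_{ij}$ and $R=s/u$ are the 2-way and 3-way resemblances.
- $z_i=\min\pi(S_i)$, and $m=2^b$ for an integer $b\ge1$.

Two integers have the same lowest $b$ bits exactly when they are congruent modulo $m$. The probability to be computed is therefore

$$P_b=\mathbf{Pr}\left(z_1\equiv z_2\equiv z_3 \pmod m\right).$$

For $0<r\le 1$, put

$$A(r)=\frac{r(1-r)^{m-1}}{1-(1-r)^m}.$$

This is the probability that the number of independent trials up to and including the first success is divisible by $m$, when each trial succeeds with probability $r$. In particular $0\le A(r)\le1$. The constants of [3] are $A_{i,b}=A(r_i)$ and $G_{ij,b}=A(u_{ij})$.

### 1.4 Main Contributions

- We give a short, elementary proof of the three-way formula of [3], in which each term has a direct meaning (Section 2).
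- The proof replaces the assumption that $D$ is large by the error bound $5/D$. The bound holds for all $b$ and all nonempty sets, whether dense, sparse or of very unequal sizes.
- The sparse-data formula (Section 3), a formula for any number of nonempty sets (Section 4) and the two-way formula (Appendix A) each follow in a few lines, with explicit errors.

## 2 The Probability Formula and Its Proof

**Theorem 1** *For every $D$, every $b\ge1$ and all nonempty $S_1,S_2,S_3\subseteq\Omega$,*

$$\left|P_b-\frac{Z+s}{u}\right|\le\frac5D, \tag{1}$$

*where*

$$Z=\sum_{l=1}^{3}\left\{(s_{ij}-s)A_{l,b}+(r_l-s_{il}-s_{jl}+s)\,G_{ij,b}\,\frac{s_{ij}+(r_i-s_{ij})A_{j,b}+(r_j-s_{ij})A_{i,b}}{u_{ij}}\right\} \tag{2}$$

*and, in each summand, $i<j$ are the two indices other than $l$.*

Multiplying out (2) gives the expression for $Z$ in [3, Theorem 1].

### 2.1 One Waiting Time

**Lemma 1** *Let $1\le n\le N\le D$. Arrange $N$ items, of which $n$ are marked, in uniformly random order. Let $\tau\in\{1,2,\dots\}$ be the position of the first marked item. Then*

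$$\text{(a)}\quad \left|\mathbf{Pr}(m\text{ divides }\tau)-A\!\left(\frac nD\right)\right|\le\frac nN-\frac nD+\frac1D,$$

$$\text{(b)}\quad E\left(\frac1{N-\tau}\right)=\frac{n}{n-1}\cdot\frac1N\qquad\text{if } n\ge2.$$

**Proof:** We have $p_t=\mathbf{Pr}(\tau=t)=\binom{N-t}{n-1}/\binom Nn$ for $1\le t\le N-n+1$, and $p_t=0$ for larger $t$.

(a) Put $r=n/D$ and $q=1-r$. Measure the departure of $\tau$ from the geometric law by

$$\delta_1=p_1-r,\qquad \delta_{t+1}=p_{t+1}-qp_t\quad(t\ge1).$$

These numbers sum to $1-r-q=0$. Whenever $p_{t+1}>0$, we have $p_{t+1}/p_t=1-\frac{n-1}{N-t}\le q+\frac1D$. Hence $\delta_{t+1}\le p_t/D$ for all $t\ge1$. Since $\delta_1=\frac nN-\frac nD\ge0$, the positive $\delta_t$ add up to at most $\frac nN-\frac nD+\frac1D$.

Now let $h(t)=q^{(-t)\bmod m}/(1-q^m)$, with $0^0=1$. Then $h(t)-qh(t+1)=1\{m\text{ divides }t\}$ and $rh(1)=A(r)$, so

$$\mathbf{Pr}(m\text{ divides }\tau)-A(r)=\sum_{t\ge1}\delta_t\,h(t).$$

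The values of $h$ lie in an interval of length $(1-q^{m-1})/(1-q^m)\le1$. Because the $\delta_t$ sum to zero, we may subtract a constant from $h$ so that its values lie in $[0,1]$. The right side is then at most the sum of the positive $\delta_t$ in absolute value.

(b) Since $\frac{n-1}{N-t}\binom{N-t}{n-1}=\binom{N-t-1}{n-2}$, summing over $t$ gives $E\left(\frac{n-1}{N-\tau}\right)=\binom{N-1}{n-1}/\binom Nn=\frac nN$. $\Box$

### 2.2 Proof of Theorem 1

**Scanning the permutation** Read the elements of $\Omega$ in increasing order of $\pi$, in rounds $k=0,1,\dots,L$. Let $U_k$ be the union of those sets $S_i$ of which no element has been read before round $k$. The round consists of reading up to and including the first element $x_k$ of $U_k$. Stop when every set has been met. Each round meets a new set, so $L\le2$.

Let $n_k=|U_k|$, let $\tau_k$ be the number of elements read in round $k$, and let $N_k$ be the number unread at its start. Thus $N_0=D$ and $N_{k+1}=N_k-\tau_k$. The distinct values among the $z_i$ are $\pi(x_0)<\dots<\pi(x_L)$, and their successive differences are $\tau_1,\dots,\tau_L$. Therefore

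$$P_b=\mathbf{Pr}\left(m\text{ divides each of }\tau_1,\dots,\tau_L\right). \tag{3}$$

Given everything read before round $k$, the unread elements include $U_k$ and are in uniformly random order. So $x_k$ is uniform on $U_k$ and independent of $\tau_k$, and $\tau_k$ has the law in Lemma 1 with $(n,N)=(n_k,N_k)$. Call $(x_0,\dots,x_L)$ the *path*. The set $U_k$ is determined by $x_0,\dots,x_{k-1}$, so each possible path has probability $\prod_k 1/n_k$, and conditioning on the path does not change the joint law just described for its waiting times.

**One factor per round** Condition on the path. We have $n_0>n_1>\dots>n_L\ge1$, because $U_{k+1}\subseteq U_k\setminus\{x_k\}$. By Lemma 1(b) and $n_j\ge n_k+(k-j)$ for $j<k$,

$$E\left(\frac{n_k}{N_k}\right)=\frac{n_k}{D}\prod_{j<k}\frac{n_j}{n_j-1}\le\frac{n_k}{D}\prod_{i=1}^{k}\frac{n_k+i}{n_k+i-1}=\frac{n_k+k}{D}. \tag{4}$$

In the product $\prod_{k=1}^L1\{m\text{ divides }\tau_k\}$, replace the $k$-th factor by the constant $A(n_k/D)$, for $k=L,\dots,1$ in turn. At each step the other factors lie in $[0,1]$ and are determined by $\tau_0,\dots,\tau_{k-1}$. By Lemma 1(a) and (4), that step changes the expectation by at most $(k+1)/D$. Averaging over paths and using (3), we get

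$$|P_b-\Phi|\le\frac2D+\frac3D,\qquad\text{where}\quad \Phi=E\left(\prod_{k=1}^LA\!\left(\frac{n_k}{D}\right)\right). \tag{5}$$

**Reading off the formula** There are three kinds of first element $x_0$.

| $x_0$ lies in | Probability | $U_1$ | Conditional mean of the product in (5) |
|---|---|---|---|
| all three sets | $s/u$ | none | $1$ |
| $S_i$ and $S_j$ only | $(s_{ij}-s)/u$ | $S_l$ | $A_{l,b}$ |
| $S_l$ only | $(r_l-s_{il}-s_{jl}+s)/u$ | $S_i\cup S_j$ | $G_{ij,b}\dfrac{s_{ij}+(r_i-s_{ij})A_{j,b}+(r_j-s_{ij})A_{i,b}}{u_{ij}}$ |

In the last row, $x_1$ is uniform on $S_i\cup S_j$. It lies in both sets and ends the scan, or lies in $S_i$ only and leaves $U_2=S_j$, or lies in $S_j$ only and leaves $U_2=S_i$. Adding the rows, with $l=1,2,3$ in the last two, gives $\Phi=(s+Z)/u$. $\Box$

**The order of the error** Let $D$ be even, $b=1$, $S_1=S_3=\{0\}$ and $S_2=\{1\}$. Then $P_1=\frac{D-2}{2(D-1)}$, whereas $\Phi=A(1/D)=\frac{D-1}{2D-1}$. The difference is $\frac{D}{2(D-1)(2D-1)}>\frac1{4D}$. So only the constant in (1) can be improved.

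## 3 The Simplified Formula for Sparse Data

The practical estimator of [3] uses the limit $r_1,r_2,r_3\to0$. Since (1) is uniform in the sets, this limit may be taken at any rate relative to $D$, including with the sets held fixed.

**Theorem 2** *Let $T=R_{12}+R_{13}+R_{23}$. Under the assumptions of Theorem 1,*

$$\left|P_b-\frac{(m-1)(m-2)R+(m-1)T+1}{m^2}\right|\le2u+\frac5D. \tag{6}$$

**Proof:** With $q=1-r$, we have $A(r)=q^{m-1}/(1+q+\dots+q^{m-1})$. Hence $\frac1m\ge A(r)\ge\frac{q^{m-1}}m\ge\frac1m-r$. The product in (5) has at most two factors, and $n_k/D\le u$, so $|\Phi-E(m^{-L})|\le2u$.

The number of pairs $i<j$ with $z_i=z_j$ has mean $T$. It equals $3$, $1$ or $0$ according as $L=0$, $1$ or $2$. Since $\mathbf{Pr}(L=0)=R$, it follows that

$$E(m^{-L})=R+\frac{T-3R}{m}+\frac{1-T+2R}{m^2},$$

which is the fraction in (6). $\Box$

This recovers [3, Theorem 2]. The coefficient of $R$ vanishes at $m=2$, which is why the estimator of [3] requires $b\ge2$.

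## 4 Extending the Formula to More Sets

The scan is defined in the same way for any number of sets.

**Theorem 3** *Let $S_1,\dots,S_d\subseteq\Omega$ be nonempty, and let $U_0$ be their union. While $U_k$ is nonempty, choose $x_k$ uniformly from it, and let $U_{k+1}$ be the union of the sets containing none of $x_0,\dots,x_k$. Let $U_L$ be the last nonempty union. Then, for every $b\ge1$,*

$$\left|\mathbf{Pr}\left(z_1\equiv\dots\equiv z_d\pmod m\right)-E\left(\prod_{k=1}^LA\!\left(\frac{|U_k|}{D}\right)\right)\right|\le\frac{(d-1)(d+2)}{2D}.$$

**Proof:** The argument for (5) used the number of sets only to bound $L$. Now $L\le d-1$, and the replacement errors total at most $\sum_{k=1}^{d-1}(k+1)/D$. $\Box$

## 5 Conclusion

The lowest $b$ bits of the minima agree exactly when $2^b$ divides every wait between successive distinct minima. Each wait contributes a factor $A(r)$, up to an error of order $1/D$ on average, where $r$ is the density of the union of the sets not yet met. For three nonempty sets and a uniformly random permutation, this yields the formula of Li, König and Gui to within $5/D$.

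**Future work**: The proof uses the full randomness of $\pi$. It would be useful to know which hash families of limited independence give a comparable bound.

## A The Two-Way Formula

Take $d=2$ in Theorem 3. The element $x_0$ lies in both sets, in $S_2$ only, or in $S_1$ only. So, to within $2/D$, the probability $\mathbf{Pr}(z_1\equiv z_2\pmod m)$ equals

$$R_{12}+\frac{r_2-s_{12}}{u_{12}}A_{1,b}+\frac{r_1-s_{12}}{u_{12}}A_{2,b}.$$

Substituting $u_{12}=(r_1+r_2)/(1+R_{12})$ and $s_{12}=R_{12}u_{12}$ turns this into the formula $C_{1,b}+(1-C_{2,b})R_{12}$ of [2], where

$$C_{1,b}=\frac{r_2A_{1,b}+r_1A_{2,b}}{r_1+r_2},\qquad C_{2,b}=\frac{r_1A_{1,b}+r_2A_{2,b}}{r_1+r_2}.$$
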